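\documentclass[12pt]{article}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{assumption}{Assumption}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{problem}{Problem}
\theoremstyle{definition}
\newtheorem{remark}{Remark}

\newcommand{\mat}[1]{\boldsymbol{#1}}
\renewcommand{\eqref}[1]{Eq.~(\ref{#1})}

\begin{document}

\title{Short Convergence Proofs for Adaptive-Gain Control of Two-Action Replicator Equations}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In this paper, we give short proofs of the convergence theorems of Zino, Ye, Calafiore, and Rizzo for adaptive-gain control of the replicator equation in symmetric two-action matrix games. The longest part of their analysis concerns the conformity gain controller, whose effect fades near the undesired consensus. We replace its trajectory estimates with one differential inequality for the odds of the undesired action divided by the gain. Their consensus reaching and consensus stabilization theorems then follow in a few lines each. The same ratio shows that, for continuously differentiable adaptation rates with the prescribed signs, their lower bound on the rate at the undesired consensus can be made non-strict, and is then necessary. For their set-point theorems, which concern dominant-strategy and anti-coordination games, we keep the original Lyapunov method in a shorter form, valid for every continuously differentiable rate that has the sign of the regulation error.
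\end{abstract}

\section{Introduction}\label{sec:introduction}

The replicator equation describes a large population in which actions spread according to the payoff they earn~\cite{taylor1978,hofbauer1998,sandholm2010}. Left to itself, such a population may settle on an outcome that a policymaker would rather avoid, such as an obsolete convention or mutual defection. Moving it to a prescribed state is known as \emph{equilibrium selection}. One may intervene by fixing the actions of some individuals~\cite{como2022} or by paying incentives~\cite{riehl2018}, but choosing the size of an incentive in advance calls for knowledge of the payoffs.

Zino, Ye, Calafiore, and Rizzo~\cite{zino2025}, building on their conference paper~\cite{zino2023}, let the incentive tune itself. They add a gain to one entry of a $2\times2$ payoff matrix, and make its relative growth rate a function $\phi$ of the population state. Adaptive gains have since been applied to the logit dynamics as well~\cite{gavin2025}. The main result of~\cite{zino2025} is a set of sufficient conditions for global convergence, stated in five theorems: Theorems~1 and~2 on reaching a locally stable consensus, Theorem~3 on stabilizing an unstable one, and Theorems~4 and~5 on regulation to a mixed state.\footnote{References to the statements and proofs of~\cite{zino2025} are to its arXiv version.}

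The delicate cases are Theorems~1 and~3, on the \emph{conformity gain controller}. If $x$ is the share of the undesired action and $g$ is the gain, this controller acts through the product $g(1-x)$, which may be small even when $g$ is large. The proof of Theorem~1 in~\cite{zino2025} divides the state space into three regions. It treats trajectories that do not tend to $x=1$ by a waiting-time estimate, and excludes the others by comparing two exponential bounds. The proof of Theorem~3, which follows~\cite{zino2023}, reuses these steps, derives an exponential decay estimate for $x$, and integrates it. We know of no simpler proofs in the literature.

In this paper, we prove all five theorems without using any result of~\cite{zino2025,zino2023}. The new ingredient is the ratio $r=x/(g(1-x))$. For the conformity gain controller, under the hypotheses of~\cite{zino2025}, there is a constant $C>0$ such that
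\[
\frac{d}{dt}\ln g\leq Cx,\qquad \dot r\leq\Big(\frac Cg-1\Big)x
\]
for all $x\in[0,1)$. Hence $\ln g+2Cr$ cannot increase while $g\geq2C$, and the gain cannot tend to infinity. This settles the difficulty in both theorems. We never need to ask whether $x$ tends to $1$ or to compare exponential rates, and the computation is the same for every payoff matrix.

Our contributions are i) these short proofs for the conformity gain controller; ii) the exact threshold on $\phi(1)$ for that controller, given the other hypotheses; and iii) a single short proof of the two set-point theorems, which extends them from linear rates to continuously differentiable rates with the sign of the error. The last extension is raised as an open question in~\cite{zino2025}.

Several ideas are borrowed. Differentiating ratios of frequencies is a classical device for replicator and Lotka--Volterra equations~\cite{hofbauer1998}. Ruling out a divergent gain by contradiction is standard in high-gain adaptive control~\cite{ilchmann1993}, and is done in~\cite{zino2025,zino2023}. The easy parts of the consensus reaching proof, namely the behavior below the mixed equilibrium and the case of the innovation gain controller, also follow those papers. For set-point regulation, our Lyapunov function is that of~\cite{zino2025}, written in the integral form familiar from predator--prey models~\cite{hsu1978,harrison1979}. There, the simplification lies in the computation and not in the method.

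Sections~\ref{sec:model} and~\ref{sec:control} set up the model and prove the key lemma. Sections~\ref{sec:reaching}--\ref{sec:setpoint} treat the three control problems in turn, and Section~\ref{sec:conclusion} closes the paper.

\section{Population Games and Replicator Equation}\label{sec:model}

Fix a symmetric game with actions $1$ and $2$ and real payoff matrix
\[
\mat A=\begin{bmatrix}a&b\\c&d\end{bmatrix}.
\]
When a fraction $x\in[0,1]$ of the population plays action $1$, the payoff of action $1$ exceeds that of action $2$ by
\begin{equation}\label{eq:f}
f(x):=(a-c)x+(b-d)(1-x),
\end{equation}
and the replicator equation is $\dot x=x(1-x)f(x)$. Games without ties, which are the ones classified in~\cite{zino2025}, are of three kinds:
\begin{enumerate}
\item \emph{coordination games}, with $a>c$ and $b<d$;
\item \emph{dominant-strategy games}, with $(a-c)(b-d)>0$;
\item \emph{anti-coordination games}, with $a<c$ and $b>d$.
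\end{enumerate}
The function $f$ is increasing in the first case and decreasing in the third. In both, it vanishes at the mixed equilibrium
\[
x^*:=\frac{d-b}{a+d-b-c}\in(0,1).
\]

\section{Closed-loop Control Scheme}\label{sec:control}

\subsection{Adaptive-gain controller}

To promote action $2$, the scheme of~\cite{zino2025} replaces $\mat A$ with $\mat A+g(t)\mat G$, where $\mat G$ is one of
\[
\mat{G^{(3)}}=\begin{bmatrix}0&0\\1&0\end{bmatrix},\qquad
\mat{G^{(4)}}=\begin{bmatrix}0&0\\0&1\end{bmatrix}.
\]
These choices give the \emph{innovation gain controller} and the \emph{conformity gain controller}, respectively. The closed loop for the controller $(\mat G,\phi)$ is
\begin{equation}\label{eq:system}
\dot x=x(1-x)\big(f(x)-g\,w(x)\big),\qquad \dot g=\phi(x)g,
\end{equation}
where $w(x)=x$ for $\mat{G^{(3)}}$ and $w(x)=1-x$ for $\mat{G^{(4)}}$. We adopt the standing hypotheses of~\cite{zino2025} throughout, except in Remark~\ref{rem:nonsmooth}, where differentiability is dropped.

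\begin{assumption}\label{a:standing}
The adaptation rate $\phi:[0,1]\to\mathbb R$ is continuously differentiable, and $g(0)>0$.
\end{assumption}

Along a solution, each of $x$, $1-x$, and $g$ obeys an equation $\dot y=k(t)y$ with $k$ continuous, so it keeps its initial sign. Thus $x$ stays in $[0,1]$, $g$ is positive and grows at most exponentially, and the solution exists for all $t\geq0$. If $x(0)<1$, the \emph{odds} $z:=x/(1-x)$ are finite at all times, and
\begin{equation}\label{eq:odds}
\dot z=\big(f(x)-g\,w(x)\big)z.
\end{equation}

\subsection{Problem formulation}

We consider the three objectives of~\cite{zino2025}. In the first two, the actions are labeled so that the desired consensus is $x=0$.

\begin{problem}[Consensus reaching]\label{pr:1}
Obtain $x(t)\to0$ and $g(t)\to0$ from every $x(0)\in[0,1)$.
\end{problem}

\begin{problem}[Consensus stabilization]\label{pr:2}
Obtain $x(t)\to0$ and a finite positive limit for $g(t)$ from every $x(0)\in[0,1)$.
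\end{problem}

\begin{problem}[Set-point regulation]\label{pr:3}
Given $\bar x\in(0,1)$, obtain $x(t)\to\bar x$ and a finite positive limit for $g(t)$ from every $x(0)\in(0,1)$.
\end{problem}

\subsection{Non-divergence of the conformity gain}

The next lemma is the core of the paper. It holds for any payoff matrix.

\begin{lemma}\label{lem:key}
Let $\mat G=\mat{G^{(4)}}$, $\phi(0)\leq0$, and $\phi(1)\geq a-c$. Then no solution of \eqref{eq:system} with $x(0)\in[0,1)$ has $g(t)\to\infty$.
\end{lemma}

\begin{proof}
Let $C>0$ be a Lipschitz constant for both $\phi$ and $f-\phi$. Since $\phi(0)\leq0$ and $f(1)-\phi(1)\leq0$, on $[0,1]$ we have
\begin{equation}\label{eq:bounds}
\phi(x)\leq Cx,\qquad f(x)-\phi(x)\leq C(1-x).
\end{equation}
Put $r:=z/g\geq0$, so that $(1-x)r=x/g$. By \eqref{eq:odds} and \eqref{eq:bounds},
\begin{equation}\label{eq:key}
\dot r=\big(f(x)-\phi(x)-g(1-x)\big)r\leq(C-g)(1-x)r=\Big(\frac Cg-1\Big)x.
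\end{equation}
If $g(t)\to\infty$, then $g\geq2C$ from some time $T$ on. For $t\geq T$ we get $\dot r\leq-x/2$, and therefore
\[
\frac{d}{dt}\big(\ln g+2Cr\big)\leq Cx-Cx=0.
\]
As $r\geq0$, this bounds $\ln g$ from above, a contradiction.
\end{proof}

\section{Consensus Reaching Problem}\label{sec:reaching}

\subsection{Conformity and innovation gain controllers}

In a coordination game, it is enough to push the state below $x^*$ once. We treat the two controllers together.

\begin{theorem}\label{th:reaching}
Consider a coordination game, and suppose that
\begin{enumerate}
\item $\phi(0)<0$; and
\item $\phi(x)>0$ for $x\in[x^*,1]$.
\end{enumerate}
Then $(\mat{G^{(3)}},\phi)$ solves Problem~\ref{pr:1}. So does $(\mat{G^{(4)}},\phi)$ if, in addition,
\begin{enumerate}\setcounter{enumi}{2}
\item $\phi(1)\geq a-c$.
\end{enumerate}
\end{theorem}

\begin{proof}
Suppose that $x(t)\geq x^*$ for all $t$. Then $\dot g/g\geq\min_{[x^*,1]}\phi>0$, so $g\to\infty$. For $\mat{G^{(4)}}$, this contradicts Lemma~\ref{lem:key}. For $\mat{G^{(3)}}$, \eqref{eq:odds} gives $\dot z/z\leq f(1)-gx^*\to-\infty$, so $z\to0$, contradicting $z\geq x\geq x^*$.

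Hence $x(T)<x^*$ for some $T$. Since $\dot x\leq0$ whenever $x<x^*$, we have $x(t)\leq x(T)$ for $t\geq T$. Thus $\dot z\leq f(x(T))z$ with $f(x(T))<0$, and $x\leq z\to0$. Finally, $\dot g/g\to\phi(0)<0$, so $g\to0$.
\end{proof}

\begin{remark}
Theorem~\ref{th:reaching} contains Theorems~1 and~2 of~\cite{zino2025}. There, $\phi$ is negative on $[0,\delta)$ and positive on $(\delta,1]$, where $\delta>0$ and $[0,\delta]$ lies in the uncontrolled basin of attraction of $0$. Since $x^*$ is an equilibrium, $\delta<x^*$, and conditions 1) and 2) follow. For $\mat{G^{(4)}}$, it is further assumed that $\phi>a-c$ on some interval $[1-\varepsilon^*,1]$, which implies condition 3).
\end{remark}

\subsection{Comparison between the two controllers}

Only the conformity gain controller is subject to condition 3). The ratio $r$ shows that this difference cannot be removed. The following result, valid for any payoff matrix, is not used in the convergence proofs.

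\begin{proposition}\label{prop:sharp}
Let $\mat G=\mat{G^{(4)}}$ and $0<\phi(1)<a-c$. For each $g(0)>0$, we have $x(t)\to1$ whenever $x(0)<1$ is close enough to $1$.
\end{proposition}

\begin{proof}
Choose $\varepsilon>0$ and $\theta\in(0,1)$ so that $f\geq2\varepsilon$ and $f-\phi\geq2\varepsilon$ on $[\theta,1]$. While $x>\theta$ and $r>1/\varepsilon$, we have $g(1-x)=x/r<\varepsilon$. Then \eqref{eq:odds} and the first equality in \eqref{eq:key} give $\dot z\geq\varepsilon z$ and $\dot r\geq\varepsilon r$. So $x$ and $r$ both increase, the two conditions persist, and $z\to\infty$. Both conditions hold at $t=0$ if $x(0)$ is close enough to $1$.
\end{proof}

\section{Consensus Stabilization Problem}\label{sec:stabilization}

When $x=0$ is unstable without control, the gain is made nondecreasing, and Lemma~\ref{lem:key} shows that it converges. To conclude, we use Barbalat's lemma~\cite[Lemma~8.2]{khalil2002}: if $u:[0,\infty)\to\mathbb R$ is uniformly continuous and $\int_0^tu(s)\,ds$ has a finite limit as $t\to\infty$, then $u(t)\to0$.

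\begin{theorem}\label{th:stabilization}
For any payoff matrix, $(\mat{G^{(4)}},\phi)$ solves Problem~\ref{pr:2} if
\begin{enumerate}
\item $\phi(0)=0$;
\item $\phi(x)>0$ for $x\in(0,1]$; and
\item $\phi(1)\geq a-c$.
\end{enumerate}
\end{theorem}

\begin{proof}
The gain is nondecreasing, so by Lemma~\ref{lem:key} it has a finite limit $\bar g\geq g(0)>0$. Hence $\dot x$ is bounded and $\phi(x(t))$ is uniformly continuous in $t$. Since $\int_0^\infty\phi(x(t))\,dt=\ln(\bar g/g(0))$, Barbalat's lemma gives $\phi(x(t))\to0$. The only zero of $\phi$ in $[0,1]$ is $0$, so $x(t)\to0$.
\end{proof}

\begin{remark}
Theorem~\ref{th:stabilization} contains Theorem~3 of~\cite{zino2025}. That result assumes condition 2) and $\lim_{x\to0^+}\phi(x)/x^h=k$ for some $h,k>0$, which gives condition 1). It covers the two classes of games in which $x=0$ is unstable. For dominant-strategy games, it assumes $\phi>a-c$ on some interval $[1-\varepsilon^*,1]$. For anti-coordination games, $\phi(1)>0>a-c$ is automatic. In both cases, condition 3) holds strictly. Theorem~\ref{th:stabilization} also allows ties. By Proposition~\ref{prop:sharp}, condition 3) is necessary in every game once conditions 1) and 2) hold.
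\end{remark}

\begin{remark}[Non-differentiable rates]\label{rem:nonsmooth}
The examples $p(x^q-\delta^q)$ and $px^q$ in~\cite{zino2025} violate Assumption~\ref{a:standing} when $q<1$. Nevertheless, Theorems~1--3 of~\cite{zino2025} hold, for every solution, when $\phi$ is merely continuous. Only Lemma~\ref{lem:key} used differentiability, and its proof adapts as follows.

For $\mat{G^{(4)}}$, the hypotheses of those theorems give $h\in(0,1]$ and $C>0$ with $\phi(x)\leq Cx^h$ on $[0,1]$. They also make $f-\phi$ negative near $1$, so, after enlarging $C$, the second bound in \eqref{eq:bounds} holds, and hence so does \eqref{eq:key}. Suppose that $g\to\infty$. Then $x$ is not identically zero, so $r>0$. As before, $g\geq2C$ and $\dot r\leq-x/2$ for $t\geq T$. For such $t$, we have $r/x=r+1/g\leq M:=r(T)+1/(2C)$, and thus
\[
\frac{d}{dt}r^h\leq-\frac h2\,r^{h-1}x\leq-\frac h2\,M^{h-1}x^h.
\]
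So $\ln g+(2C/h)M^{1-h}r^h$ is nonincreasing for $t\geq T$, again a contradiction.
\end{remark}

\section{Set-point Regulation Problem}\label{sec:setpoint}

For an interior target, we use LaSalle's invariance principle~\cite[Theorem~4.4]{khalil2002}. It states that if $K$ is a compact positively invariant set of a locally Lipschitz autonomous system, and $V$ is continuously differentiable with $\dot V\leq0$ on $K$, then every solution starting in $K$ approaches the largest invariant subset of $K\cap\{\dot V=0\}$. Leaving $V$ as an unevaluated integral makes its derivative immediate, for both classes of games and for nonlinear rates.

\begin{theorem}\label{th:setpoint}
Let $b>d$, and let $\bar x\in(0,1)$ satisfy $f(\bar x)>0$. Suppose that $(x-\bar x)\phi(x)>0$ for all $x\in[0,1]\setminus\{\bar x\}$. Then $(\mat{G^{(3)}},\phi)$ solves Problem~\ref{pr:3}, and the gain tends to
\begin{equation}\label{eq:gbar}
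\bar g:=\frac{f(\bar x)}{\bar x}=a-c+(b-d)\frac{1-\bar x}{\bar x}.
\end{equation}
\end{theorem}

\begin{proof}
On $(0,1)\times(0,\infty)$, we have $\dot x=x^2(1-x)(f(x)/x-g)$. Define
\[
V(x,g):=\int_{\bar x}^x\frac{\phi(s)}{s^2(1-s)}\,ds+\int_{\bar g}^g\frac{s-\bar g}{s}\,ds.
\]
Both integrals are nonnegative. Since $\phi(0)<0<\phi(1)$ and $\bar g>0$, each tends to $+\infty$ at both ends of its interval of definition. Hence the sublevel sets of $V$ are compact. They are also positively invariant, because
\[
\dot V=\phi(x)\Big(\frac{f(x)}x-g\Big)+(g-\bar g)\phi(x)
=-(b-d)\frac{(x-\bar x)\phi(x)}{x\bar x}\leq0.
\]
Equality holds only at $x=\bar x$. A solution that stays on this line has $0=\dot x=\bar x^2(1-\bar x)(\bar g-g)$, so $g=\bar g$. LaSalle's principle gives $(x,g)\to(\bar x,\bar g)$.
\end{proof}

\begin{remark}
Taking $\phi(x)=p(x-\bar x)$ with $p>0$ gives Theorems~4 and~5 of~\cite{zino2025}, including their formulas for $\bar g$. Indeed, $f(\bar x)>0$ for every $\bar x$ in a dominant-strategy game with $a>c$ and $b>d$, and for $\bar x<x^*$ in an anti-coordination game. For this rate, $V$ is $p$ times the function used there, up to an additive constant.
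\end{remark}

\begin{remark}
Theorem~\ref{th:setpoint} also covers the rates $\arctan(x-\bar x)$ and $(x-\bar x)^3$, which are simulated in~\cite{zino2025} for a prisoner's dilemma. For the cubic rate, an offset from the target is reported there. The theorem shows that, for exact solutions, this offset vanishes as $t\to\infty$.
\end{remark}

\section{Conclusion}\label{sec:conclusion}

We have reproved the five convergence theorems of~\cite{zino2025}. For the conformity gain controller, the inequality in \eqref{eq:key} replaces the trajectory estimates in both consensus problems. Under Assumption~\ref{a:standing} and the sign conditions of Theorems~\ref{th:reaching} and~\ref{th:stabilization}, this controller succeeds exactly when $\phi(1)\geq a-c$. For set-point regulation, the integral form of the Lyapunov function handles both games at once and does not need a linear rate.

Two directions are not addressed here. First, Theorem~\ref{th:setpoint} requires $b>d$, so it does not cover set-point regulation in coordination games. Second, the ratio of two frequencies obeys an equation like \eqref{eq:odds} for any number of actions, and it would be of interest to know whether Lemma~\ref{lem:key} has a counterpart in that setting.

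\end{document}
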